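\documentclass{article}
\usepackage[a4paper, margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kpp}{$k$-$\mathtt{means}$++}
\newcommand{\rskpp}{$\mathtt{RS}$-$k$-$\mathtt{means}$++}

\title{\textbf{Tight Bounds for $k$-$\mathtt{means}$++ on Every Dataset\\ From Its Optimal Cost Curve}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}
\maketitle

\begin{abstract}
\noindent The worst-case approximation ratio of \kpp{} is $\Theta(\log k)$, but this does not tell us on which datasets the logarithm is lost. We prove upper and lower bounds that hold for \emph{every} dataset and depend only on its cost curve $\Delta_1,\Delta_2,\dots$, where $\Delta_j$ is the optimal cost with $j$ centers. They are governed by the quantity
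\[
\theta=\max_{1\le u<k}\ \frac{u}{\Delta_{k-u}}\Bigl(1+\ln\min\Bigl\{u,\frac{\Delta_{k-u}}{\Delta_k}\Bigr\}\Bigr).
\]
Our main theorem places the typical cost of \kpp{} in an explicit interval, whose ends are given by the terms that nearly attain this maximum. The interval is optimal for every curve: up to constant factors, each end is attained by a dataset with that curve. We also show that the rejection sampling implementation of Shah, Agrawal and Jaiswal takes $\Theta(\Delta_1\theta)$ rounds in expectation on every dataset, where the known bound was $O(k\beta)$ with $\beta=\Delta_1/\Delta_k$. Finally, with a limit of $m$ rounds per center, its expected cost is $O(1+\log\min\{k,\beta\})\Delta_k+O(\Delta_1/m)$.
\end{abstract}

\section{Introduction}

In the $k$-$\mathtt{means}$ problem we are given a finite dataset $\X\subset\R^d$ and seek a set $C$ of $k$ centers that minimizes
\[
\Delta(\X,C)\coloneqq\sum_{x\in\X}\min_{c\in C}\|x-c\|^2 .
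\]
We write $\Delta_k=\Delta_k(\X)$ for the minimum and call the sequence $(\Delta_j)_{j\ge1}$ the \emph{cost curve} of $\X$. This is the curve that practitioners approximate when they look for an ``elbow''.

\textbf{Background on \kpp.} The problem is $\mathtt{NP}$-hard \cite{D08}. It is usually attacked by running Lloyd's iterations \cite{L82} from the \kpp{} seeding \cite{AV07}. The seeding picks a uniformly random point $c_1$. It then repeatedly adds a point $x$ to the current set $S$ with probability proportional to $\Delta(x,S)$, a step known as $D^2$-sampling. Let $S_j$ be the set of the first $j$ centers. Then $\E[\Delta(\X,S_k)]=O(\log k)\Delta_k$, and specially constructed datasets show that the logarithm is needed.

\textbf{Data dependent bounds.} Shah, Agrawal and Jaiswal \cite{SAJ25} implement $D^2$-sampling by rejection from a fixed proposal distribution. The number of rounds is bounded in terms of $\beta=\Delta_1/\Delta_k$, a parameter from \cite{B16b} that compares two points of the cost curve. They ask whether the dependence of their trade-off between time and quality on this parameter can be improved.

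We take this question to its limit and ask what the \emph{whole} curve says about the time and the quality. In particular we want lower bounds on the dataset at hand, and not only on a bad dataset with the same parameters. Since the curve records no geometry, it is not obvious that such bounds exist beyond $\Delta(\X,S_k)\ge\Delta_k$. We show that they do, and we find the best possible ones.

\section{Our Results}

Throughout, $k\ge2$ and $\X$ has at least $k$ distinct points, so that $\Delta_{k-1}>0$. If $\Delta_k=0$, ratios with denominator $\Delta_k$ are infinite.

\begin{definition}\label{def:par}
For $1\le u<k$, let
\[
L_u=1+\ln\min\Bigl\{u,\frac{\Delta_{k-u}}{\Delta_k}\Bigr\},\qquad
\theta_u=\frac{uL_u}{\Delta_{k-u}},\qquad
\theta=\max_u\theta_u,\qquad
\omega=\min_{q\ge k}\,\{q-k+\theta\Delta_q\}.
\]
For $C\ge1$, an index $u$ is \emph{$C$-critical} if $\theta_u\ge\theta/C$. The smallest and largest values of $L_u$ over the $C$-critical indices are denoted by $L_C^-$ and $L_C^+$.
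\end{definition}

\textbf{Solution quality.} Informally, \kpp{} wastes about $\omega$ centers. Each wasted center leaves behind a cluster of cost about $L_u/\theta$, where $u$ is critical.

\begin{theorem}\label{thm:main} (Main Theorem)
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that for every $\X$ and $k$, with probability at least $1-\varepsilon$,
\[
\frac1C\Bigl(\Delta_k+\frac{L_C^-}{\theta}\Bigl\lfloor\frac{\omega}{C}\Bigr\rfloor\Bigr)
\ \le\ \Delta(\X,S_k)\ \le\
C\Bigl(\Delta_k+\frac{L_C^+}{\theta}\lfloor C\omega\rfloor\Bigr).
\]
\item[(b)] There is an absolute constant $C$ such that
\[
\frac1C\Bigl(\Delta_k+\frac{L_C^-\,\omega}{\theta}\Bigr)
\ \le\ \E[\Delta(\X,S_k)]\ \le\
C\Bigl(\Delta_k+\frac{L_C^+\,\omega}{\theta}\Bigr).
\]
The left inequality holds for every $\X$ and $k$. The right one holds whenever $\theta\Delta_k\ge44\ln k$.
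\end{enumerate}
\end{theorem}

No constant depends on $k$, $|\X|$ or $d$. For $\beta\le k-1$, the index $u=k-1$ gives $\theta\Delta_k\ge(k-1)(1+\ln\beta)/\beta$. So the condition in (b) holds whenever $\beta\le ck$, for a small absolute constant $c$.

When the critical indices have comparable values of $L_u$, the two sides of (b) match. When they do not, the curve leaves the cost undetermined, because every critical index can be the one that matters.

\begin{theorem}\label{thm:tight}
For every $\varepsilon\in(0,1)$ and $A\ge1$ there is $B=B(\varepsilon,A)$ with the following property. Let $\X$ and $k$ satisfy $\omega\ge B$, and let $u$ be any $A$-critical index. Then there is a dataset $\X'$ with $\Delta_j(\X)/B\le\Delta_j(\X')\le B\Delta_j(\X)$ for all $j$, on which the cost of \kpp{} is within a factor $B$ of $\Delta_k+L_u\omega/\theta$ with probability at least $1-\varepsilon$.
\end{theorem}

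\textbf{Number of rounds.} The algorithm \rskpp$(\X,k,m)$ of \cite{SAJ25} translates $\X$ to have mean zero and picks $c_1$ uniformly. In a \emph{round}, it proposes $x$ with probability proportional to $\|x\|^2+\|c_1\|^2$ and accepts it with probability $\Delta(x,S)/(2\|x\|^2+2\|c_1\|^2)$. The next center is the first accepted point, or a uniform point if $m$ rounds fail. After preprocessing, a round takes time $O(kd+\log|\X|)$. For $m=\infty$ the output has the \kpp{} distribution, and the curve always determines the order of the expected number of rounds.

\begin{theorem}\label{thm:time}
There is an absolute constant $c>0$ such that for every $\X$ and $k$, the expected total number of rounds of \rskpp$(\X,k,\infty)$ lies between $c\,\Delta_1\theta$ and $560\,\Delta_1\theta$.
\end{theorem}

\textbf{The trade-off for finite $m$.} Our last result uses only the parameter $\beta$.

\begin{theorem}\label{thm:trunc}
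For every $\X$, $k$ and $1\le m\le\infty$, the output $S$ of \rskpp$(\X,k,m)$ satisfies
\[
\E[\Delta(\X,S)]\le5\bigl(2+\ln\min\{k,\beta\}\bigr)\Delta_k+\frac{11}{m}\,\Delta_1 .
\]
\end{theorem}

\subsection{Overview of Our Techniques}

\textbf{A race against the budget.} We run \kpp{} in continuous time, with every point arriving at a rate equal to its current cost. Up to a scale factor, this time counts rounds of rejection sampling. Two processes compete for the $k$ centers. Optimal clusters receive their first center, as coupons are collected, and further centers are wasted on clusters that already have one.

\textbf{Reading the rates from the curve.} If $2u$ clusters can be collected only slowly, then $u$ of their centers can be deleted cheaply, so $\Delta_{k-u}$ is small. Conversely, we merge the clusters into $k-u$ groups and show that the algorithm itself, by serving the groups, pushes the rates of $u/2$ clusters down to $O(\Delta_{k-u}/u)$. These two facts show that the $k$-th center arrives at time $\Theta(\theta)$.

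\textbf{From time to cost.} The lower bound on the cost needs more, since the clusters left out might be cheap ones. We give every expensive uncovered cluster a virtual center. The number $M$ of real and virtual centers never decreases, and it grows at rate roughly $\Delta_M$ or more. It reaches $k+\Omega(\omega)$ before the $k$-th real center arrives. Hence $\Omega(\omega)$ virtual centers remain at the end.

\subsection{Consequences of the Characterization}

Table~\ref{tab:curves} evaluates our bounds on several shapes. Each row applies to \emph{all} datasets whose curve has that shape up to constant factors. The third row is the textbook elbow, a straight descent followed by a plateau. Every such dataset makes \kpp{} lose a factor $\Theta(\log\beta)$. The loss disappears if the descent is curved or the plateau is missing.

\begin{table}[ht]
\caption{Expected rounds, and the ratio $\Delta(\X,S_k)/\Delta_k$ with probability $0.99$, for large $k$. The exponents $a>0$ and $p>1$ are fixed. In the last three rows, $2\le\beta\le k$.}
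\label{tab:curves}
\centering\small
\begin{tabular}{lll}
\toprule
{\sc Cost curve} & {\sc Rounds} & {\sc Ratio}\\
\midrule
$\Delta_j\asymp j^{-a}\Delta_1$ for $j\le k$ & $\Theta(k\beta)$ & $\Theta(1)$\\
$\Delta_j\asymp 2^{-j}\Delta_1$ for $j\le k$ & $\Theta(\beta)$ & $\Theta(1)$\\
$\Delta_{k-u}\asymp(1+\beta u/k)\Delta_k$ and $\Delta_{2k}\asymp\Delta_k$ & $\Theta(k\log\beta)$ & $\Theta(\log\beta)$\\
$\Delta_{k-u}\asymp(1+\beta u/k)\Delta_k$ and $\Delta_{k+\lceil k/\beta\rceil}=0$ & $\Theta(k\log\beta)$ & $\Theta(1)$\\
$\Delta_{k-u}\asymp(1+\beta(u/k)^p)\Delta_k$ & $\Theta(k\beta^{1-1/p})$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

To check the table, note that $\omega/\theta\le\Delta_k$. In the first two rows, $\theta\Delta_k$ has order $k$ and $1$ respectively, and critical indices have $L_u=O(1)$. In the others, putting $x=\beta(u/k)^p$ gives $\theta_u\Delta_k\asymp k(x/\beta)^{1/p}\ln(2+x)/(1+x)$. For $p>1$ the critical indices have $x\asymp1$. For $p=1$ they have $L_u\asymp\log\beta$, and then $\omega\asymp\theta\Delta_k$ in the third row while $\omega\le\lceil k/\beta\rceil$ in the fourth.

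\subsection{Comparison with Related Work}

\textbf{Worst-case bounds.} The ratio $8(\ln k+2)$ of \cite{AV07} was lowered to $5(\ln k+2)$ in \cite{MRS20}. Reddy \cite{R26} has now determined the exact worst-case ratio, which is $2\ln k+O(1)$; see also \cite{KN26}. The lower bounds in \cite{AV07,BR13,BJA16,R26} concern specific constructions. To our knowledge, Theorem~\ref{thm:main} is the first to derive a superconstant lower bound from the optimal costs alone.

\textbf{Bounds that use the curve.} Ostrovsky et al.\ \cite{ORSS12} study a related seeding when $\Delta_k\ll\Delta_{k-1}$. Bi-criteria results \cite{ADK09,W16,MRS20} give $\E[\Delta(\X,S_k)]=O(\log(2k/u))\Delta_{k-u}$. Combined with Lemma~\ref{lem:merge}, they imply the case $m=\infty$ of Theorem~\ref{thm:trunc} with larger constants. The closest work is by Rozho\v{n} \cite{Roz26}. He bounds the expected number of wasted centers by $5\sum_{j<k}\Delta_k/\Delta_j$, and deduces a constant ratio, with constant probability, for a random $k$. All of these are upper bounds. The sum $\sum_{j<k}1/\Delta_j$ cannot replace $\theta$ in Theorem~\ref{thm:time}: for $\Delta_k=0$ and $\Delta_{k-u}\asymp u(1+\ln u)$, it has order $\log\log k$ while $\theta\asymp1$.

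\textbf{Fast seeding.} The Markov chain method of \cite{B16a} uses $O(\varepsilon^{-1}\log(k/\varepsilon))$ steps per center for additive error $\varepsilon\Delta_1$. The analysis in \cite{SAJ25} asks for order $\beta\log(k\beta)$ rounds per center to make its additive error $O(\Delta_k)$. By Theorem~\ref{thm:trunc}, $O(1/\varepsilon)$ and $O(\beta)$ rounds suffice. The follow-up \cite{SAJ26} bounds $\beta$ for data on a manifold. It also reduces the time per round by nearest neighbor search, as \cite{CLNSS20} does for a different proposal distribution. We do not address the time per round.

\textbf{Borrowed tools.} The continuous-time process is the exponential race of \cite{MRS20}. Covered clusters, wasted centers and the potential in Section~\ref{sec:trunc} come from \cite{AV07,D13}. Settling a cluster by repeated sampling is from \cite{ADK09,Roz20}. Lemma~\ref{lem:rates} extends to many centers the observation of \cite{ORSS12} that a large $\Delta_{k-1}$ forces the optimal centers apart.

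\section{Preliminaries}

Datasets are multisets. We write $\mu(P)$ for the centroid of $P$, and use the identity $\Delta(P,z)=\Delta_1(P)+|P|\,\|z-\mu(P)\|^2$. A \emph{clustering} is a partition of $\X$ that keeps equal points together. Its cost is the sum of $\Delta_1(P)$ over its clusters. Let $n'$ be the number of distinct points. For $q\le n'$, an optimal $q$-clustering has $q$ nonempty clusters with distinct centroids, and each point belongs to a cluster with a nearest centroid.

\begin{lemma}\label{lem:one} (Lemma 3.1 of \cite{AV07} and Lemma 4.1 of \cite{MRS20})
If $x$ is uniform in $P$, then $\E[\Delta(P,x)]=2\Delta_1(P)$. If $S$ is any nonempty set with $\Delta(P,S)>0$, and $x\in P$ is drawn with probability proportional to $\Delta(x,S)$, then $\E[\Delta(P,S\cup\{x\})]\le5\Delta_1(P)$.
\end{lemma}

\textbf{Continuous time.} Let $S(0)=\{c_1\}$, and let each $x\in\X$ join $S(t)$ at rate $\Delta(x,S(t))$ until the cost is zero. The centers arrive in the order of a \kpp{} run. Let $N(t)=|S(t)|$, let $T$ be the arrival time of the $k$-th center, and let $\Phi=\Delta(\X,S(T))=\Delta(\X,S_k)$. Given the sequence of centers, $T$ has mean $\sum_{j<k}1/\Delta(\X,S_j)$.

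Fix a clustering with $q$ clusters. A cluster is \emph{covered} once it contains a center. A center is \emph{wasted} if it lands in a covered cluster. If $U(t)$ counts the uncovered clusters and $W(t)$ the wasted centers, then
\begin{equation}\label{eq:count}
N(t)=q-U(t)+W(t).
\end{equation}

\subsection{Data Dependent Parameters}

The sequence $L_u$ is nondecreasing, and $1\le L_u\le\Delta_{k-u}/\Delta_k$. Hence $\theta_u\Delta_k\le u$. Taking $q=k$ in Definition~\ref{def:par} gives $\omega\le\theta\Delta_k$. The next two lemmas relate the curve to the optimal clusters.

\begin{lemma}\label{lem:merge}
Let $1\le j<q\le n'$. The clusters of an optimal $q$-clustering can be merged into at most $j$ groups of total cost at most $5\Delta_j$. Moreover,
\[
\Delta_{q-v}\le\Delta_q+\frac{16v}{q-j}\,\Delta_j\qquad\text{for }0\le v\le q-j .
\]
\end{lemma}

\begin{proof}
Let the clusters be $P_i$, with centroids $\mu_i$. Let $C$ be an optimal set of $j$ centers and $z_i\in C$ a nearest one to $\mu_i$. For $x\in P_i$ we have $\|\mu_i-z_i\|^2\le2\|x-\mu_i\|^2+2\Delta(x,C)$. Therefore $\sum_i|P_i|\|\mu_i-z_i\|^2\le2\Delta_q+2\Delta_j\le4\Delta_j$. Grouping the clusters by $z_i$ gives cost at most $\Delta_q+4\Delta_j\le5\Delta_j$.

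In each group, call a centroid nearest to the common point $z_i$ the leader. Moving $P_i$ to its leader adds at most $4|P_i|\|\mu_i-z_i\|^2$ to the cost, and these amounts sum to at most $16\Delta_j$. There are at least $q-j$ non-leaders. Move the $v$ cheapest.
\end{proof}

\begin{lemma}\label{lem:rates}
Let $2\le q\le n'$. The clusters $P_1,\dots,P_q$ of an optimal $q$-clustering can be ordered and given numbers $r_i\ge0$ such that:
\begin{enumerate}
\item if $S\subset\X$ is nonempty and does not cover $P_i$, then $\Delta(P_i,S)\ge r_i$;
\item $r_i\ge(\Delta_{q-v}-9\Delta_q)/(8v)$, where $v=\lceil i/2\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_i$ be the distance from $\mu_i$ to the nearest other centroid. Put $r_i=\max\{0,|P_i|\sigma_i^2/8-\Delta_1(P_i)\}$, and order the clusters so that $r_1\le\dots\le r_q$.

A data point $s$ outside $P_i$ is at least as close to its own centroid as to $\mu_i$, so $\|s-\mu_i\|\ge\sigma_i/2$. If $P_i$ is uncovered, every $x\in P_i$ therefore satisfies $\sigma_i^2/4\le2\Delta(x,S)+2\|x-\mu_i\|^2$. Summing over $x$ proves the first claim.

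Join each centroid to its nearest other centroid, breaking ties by a fixed order on pairs. The resulting graph is a forest, so it has a proper two-coloring. Among $\mu_1,\dots,\mu_i$, choose $v$ of one color and move their clusters to their nearest other centroids, which have the other color. Moving $P_l$ adds $|P_l|\sigma_l^2\le8r_i+8\Delta_1(P_l)$. Hence $\Delta_{q-v}\le9\Delta_q+8vr_i$.
\end{proof}

Let $u_0$ be the least $u\in\{1,\dots,k-1\}$ with $\Delta_{k-u}\ge18\Delta_k$, and let $u_0=k$ if there is none. Put $u_1=\max\{1,u_0-1\}$. For $q=k$, Lemma~\ref{lem:rates} gives
\begin{equation}\label{eq:rate}
r_i\ge\frac{\Delta_{k-u}}{16u}=\frac{L_u}{16\,\theta_u}\qquad\text{whenever }u=\lceil i/2\rceil\ge u_0 .
\end{equation}

\begin{lemma}\label{lem:u0}
We have $2\sum_{u=u_0}^{k-1}e^{-2L_u}\le u_0$. Also $L_{u_1}<4$, $\ u_0\le36\,\Delta_{k-1}\theta_{u_1}$, and $u_0\le1+18\,\theta\Delta_k$.
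\end{lemma}

\begin{proof}
For $u\ge u_0$, Lemma~\ref{lem:merge} gives $17\Delta_k\le\Delta_{k-u_0}-\Delta_k\le16(u_0/u)\Delta_{k-u}$. Thus $L_u\ge1+\ln(u/u_0)$, and the first claim follows from $\sum_{u\ge u_0}(u_0/u)^2\le2u_0$.

If $u_0=1$, the other claims follow from $L_1=1$ and $\theta_1=1/\Delta_{k-1}$. Otherwise $\Delta_{k-u_1}<18\Delta_k$. Then $L_{u_1}\le1+\ln18<4$ and $u_0/2\le u_0-1=u_1\le18\,\theta_{u_1}\Delta_k$.
\end{proof}

\section{Rejection Sampling}

In this section we show that $T$ has order $\theta$ and deduce Theorem~\ref{thm:time}.

\subsection{Some Useful Lemmas}

An uncovered cluster receives a center at a rate equal to its cost, and costs never increase. So for the clusters of Lemma~\ref{lem:rates}, from any starting set of data points and for all $y\ge0$,
\begin{equation}\label{eq:survive}
\Pr\bigl[P_i\text{ is uncovered at time }t\text{ and }\Delta(P_i,S(t))\ge y\bigr]\le e^{-t\max\{y,r_i\}} .
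\end{equation}

For a cluster $P$, let $h(P)$ be its cost just after it is first covered, and let $H=\sum_Ph(P)$. The covered clusters cost at most $H$ at all times.

\begin{lemma}\label{lem:waste}
For any clustering of cost $D$, we have $\E[H]\le5D$ and $\E[W(t)]\le5Dt$. Moreover, $\E[z^{W(t)}]\le e^{5(z-1)Dt}$ for every $z\ge1$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:one}. The second holds because $W$ grows at a rate equal to the cost of the covered clusters.

For the third, fix a cluster $P$ and let $\rho=5\Delta_1(P)$. For $v,s\ge0$ define
\[
\Gamma(v,s)=e^{-vs}+\int_0^s ve^{-v\tau}\,z\,e^{(z-1)\rho(s-\tau)}\,d\tau .
\]
This is the mean of a nonincreasing function of an exponential variable of rate $v$. It is therefore a constant plus a nonnegative mixture of the functions $1-e^{-v\tau}$, and so it is concave and nondecreasing in $v$. Direct calculation gives
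\[
\Gamma(v,0)=1,\qquad\Gamma(\rho,s)=e^{(z-1)\rho s},\qquad
\partial_s\Gamma(v,s)=v\bigl(z\Gamma(\rho,s)-\Gamma(v,s)\bigr),\qquad \Gamma(v,s)\le z\Gamma(\rho,s).
\]
For $\tau\le t$, write $s=t-\tau$. While $P$ is uncovered, let $Y_P(\tau)=\Gamma(\rho,s)$. Afterwards let $Y_P(\tau)=z^{W_P}\Gamma(v,s)$, where $W_P$ counts the wasted centers in $P$ and $v$ is the cost of $P$ just after its latest center arrived.

Suppose a center lands in $P$, leaving cost $v'$. By Lemma~\ref{lem:one} and Jensen's inequality, the conditional mean of $\Gamma(v',s)$ is at most $\Gamma(\rho,s)$. So $Y_P$ has nonpositive drift while $P$ is uncovered. If $P$ is covered and has current cost $\varphi\le v$, the drift is at most
\[
z^{W_P}(\varphi-v)\bigl(z\Gamma(\rho,s)-\Gamma(v,s)\bigr)\le0 .
\]
The processes $Y_P$ are positive and bounded, and no two jump together. Hence their product is a supermartingale. It equals $z^{W(t)}$ at time $t$. At time $0$ its mean is at most $e^{5(z-1)Dt}$, by the same use of Jensen's inequality for $c_1$.
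\end{proof}

\subsection{The Arrival Time of the $k$-th Center}

\begin{lemma}\label{lem:Tup}
From any nonempty starting set of fewer than $k$ data points, the expected time until there are $k$ centers is at most $140\,\theta$. Consequently, $\E[W(T)]\le700\,\theta D$ for any clustering of cost $D$.
\end{lemma}

\begin{proof}
Use an optimal $k$-clustering. At most two indices $i$ share a value of $\lceil i/2\rceil$. So \eqref{eq:rate}, \eqref{eq:survive} and Lemma~\ref{lem:u0} give
\[
\E[U(32\theta)]\le2(u_0-1)+2\sum_{u\ge u_0}e^{-2L_u}\le3u_0 .
\]
By \eqref{eq:count}, at most $U(32\theta)$ centers are still needed at time $32\theta$. They arrive at rate at least $\Delta_{k-1}$. The expected total time is thus at most $32\theta+3u_0/\Delta_{k-1}\le140\theta$.

Now take any clustering, and let $\tau_P$ be the time at which $P$ is covered. By the first claim and the strong Markov property, $\E[W(T)]\le\sum_P\E[h(P)\max\{0,T-\tau_P\}]\le140\theta\,\E[H]$.
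\end{proof}

\begin{lemma}\label{lem:Tlow}
For every $\varepsilon>0$ there is $a(\varepsilon)\in(0,1)$, depending only on $\varepsilon$, such that $\Pr[T\le a(\varepsilon)\theta]\le\varepsilon$. There is also an absolute constant $a_0\in(0,1)$ such that $\Pr[T\le a_0\theta]\le3e^{-\theta\Delta_k/22}$.
\end{lemma}

\begin{proof}
Choose $u$ with $\theta_u=\theta$. Put $j=k-u$, $L=L_u$, $w=\Delta_j/u$ and $\nu=ue^{-L/4}$, so that $\theta=L/w$. Both $u$ and $\Delta_j/\Delta_k$ are at least $e^{L-1}$. Hence
\begin{equation}\label{eq:nu}
\nu\ge e^{3L/4-1},\qquad\theta\Delta_k\le uLe^{1-L}\le\tfrac43\nu .
\end{equation}
Let $K=1000$ and $a_0=1/(160K)$. We prove that for $a\le a_0$ and $t=a\theta$,
\begin{equation}\label{eq:Tlow}
\Pr[T\le t]\le\min\{5aL,\ 3e^{-\nu/16}\}.
\end{equation}
By \eqref{eq:nu}, this gives the second claim. It also gives the first: the exponential bound is at most $\varepsilon$ when $L$ exceeds some $L_0(\varepsilon)$, and otherwise $a\le\varepsilon/(5L_0)$ suffices.

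For an optimal $j$-clustering, $T\le t$ implies $W(t)\ge u$. By Lemma~\ref{lem:waste}, this has probability at most $5\Delta_jt/u=5aL$.

For the exponential bound, take an optimal $k$-clustering. Merge it into at most $j$ groups $G$ with $\sum_G\Delta_1(G)\le5uw$, using Lemma~\ref{lem:merge}.

\textbf{Settling the groups.} Call $G$ \emph{settled} once $\Delta(G,S)\le K(\Delta_1(G)+w)$. All groups are unsettled before $c_1$ is chosen, and all are eventually settled. A center is a \emph{failure} if it lands in an unsettled group and leaves it unsettled. Given the past and the group, Lemma~\ref{lem:one} bounds the probability of a failure by
\[
\pi_G=\frac{5\Delta_1(G)}{K(\Delta_1(G)+w)},\qquad\text{where}\quad\pi_G\le\frac5K\quad\text{and}\quad\sum_G\pi_G\le\frac{25u}{K}.
\]
The total number $F$ of failures is dominated by a sum of independent variables $F_G$ with $\Pr[F_G\ge i]=\pi_G^i$. Thus $\E[2^F]\le\prod_G(1+2\pi_G)\le e^{u/20}$, which gives $\Pr[F>u/4]\le e^{-u/10}$.

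\textbf{Finding slow clusters.} When a group becomes settled, \emph{release} those of its clusters that are still uncovered. By then the group has received at most one center that is not a failure. So at least $k-j-F=u-F$ clusters are released in total.

Call a released cluster \emph{slow} if its cost at release is at most $40Kw$. A group that releases any other cluster has $\Delta_1(G)\ge w$, so its cost at that moment is at most $2K\Delta_1(G)$. Hence at most $10Kuw/(40Kw)=u/4$ released clusters are not slow. If $F\le u/4$, there are at least $u/2$ slow clusters.

\textbf{Waiting for them.} Take a list of independent Poisson processes of rate $40Kw$. When the $l$-th slow cluster is released, start the $l$-th process, and generate that cluster's first center by thinning it. This is valid because the cluster's rate never again exceeds $40Kw$. If the process has no point in its first $t$ time units, the cluster is uncovered at time $t$. This has probability $e^{-40KaL}\ge e^{-L/4}$. By the Chernoff bound, at least $\nu/4$ of the first $\lceil u/2\rceil$ processes have no such point, except with probability $e^{-\nu/16}$.

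Outside these two exceptional events, $U(t)\ge\nu/4$. Then $T\le t$ forces $W(t)\ge\nu/4$ by \eqref{eq:count}. By Lemma~\ref{lem:waste} and \eqref{eq:nu}, this has probability at most $2^{-\nu/4}e^{5a\theta\Delta_k}\le e^{-\nu/10}$. Since $\nu\le u$, the three probabilities sum to at most $3e^{-\nu/16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $Z=2\Delta(\X,c_1)$. Since $\X$ has mean zero, $Z=2\sum_x(\|x\|^2+\|c_1\|^2)$, and a round accepts $x$ with probability $\Delta(x,S)/Z$. The expected number of rounds is therefore
\[
\E\Bigl[\sum_{j<k}\frac{Z}{\Delta(\X,S_j)}\Bigr]=\E[ZT].
\]
We have $\E[Z]=4\Delta_1$, and $\E[T\mid c_1]\le140\theta$ by Lemma~\ref{lem:Tup}. This gives the upper bound. For the lower bound, $Z\ge2\Delta_1$ always, and $\E[T]\ge a(1/2)\theta/2$ by Lemma~\ref{lem:Tlow}.
\end{proof}

\section{Analysis of $k$-$\mathtt{means}$++}

Each inequality in Theorem~\ref{thm:main} becomes weaker as $C$ grows. We may therefore prove them with different constants and take the largest. We may also lose a constant factor in $\varepsilon$.

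\subsection{The Upper Bounds}

Let $q$ attain the minimum that defines $\omega$, and put $g=q-k$. Then $q\le n'$ and $\omega=g+\theta\Delta_q$. We use an optimal $q$-clustering. By \eqref{eq:count} and Lemmas~\ref{lem:waste} and~\ref{lem:Tup},
\begin{equation}\label{eq:UT}
\E[H]\le5\Delta_k,\qquad\E[U(T)]=g+\E[W(T)]\le700\,\omega .
\end{equation}

\begin{lemma}\label{lem:expensive}
Let $a\in(0,1)$, $t=a\theta$, $A=128/a$ and $y=4L_A^+/t$. Let $Y$ be the total cost at time $t$ of the uncovered clusters whose cost exceeds $y$. Then
\[
\E[Y]\le\frac2a\Bigl(\frac3\theta+58\Delta_k\Bigr).
\]
\end{lemma}

\begin{proof}
Put $y_i=\max\{y,r_i\}$. Integrating \eqref{eq:survive} shows that $P_i$ contributes at most
\[
(y_i+1/t)e^{-y_it}\le(2/t)e^{-y_it/2}
\]
to $\E[Y]$. Write $\lceil i/2\rceil=g+u$. At most $4g+2u_0$ clusters have $u<\max\{u_0,g\}$. For each of the others, Lemma~\ref{lem:rates} gives
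\[
r_i\ge\frac{\Delta_{k-u}-9\Delta_q}{8(g+u)}\ge\frac{\Delta_{k-u}}{32u}=\frac{L_u}{32\,\theta_u}.
\]
If $u$ is not $A$-critical, then $r_it/2\ge aAL_u/64=2L_u$. If it is, then $yt/2=2L_A^+\ge2L_u$. In both cases $e^{-y_it/2}\le e^{-2L_u}$. Using Lemma~\ref{lem:u0} and $g\le\theta\Delta_k$, we get
\[
\sum_ie^{-y_it/2}\le4g+3u_0\le3+58\,\theta\Delta_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
On the event $T\ge t$, monotonicity of costs gives
\begin{equation}\label{eq:decomp}
\Phi\le H+y\,U(T)+Y\cdot\mathbf 1\{U(T)\ge1\}.
\end{equation}

For (a), take $a=a(\varepsilon)$. With probability at least $1-4\varepsilon$, we have $T\ge t$ and each of $H$, $U(T)$ and $Y$ is at most $1/\varepsilon$ times its mean. Since $U(T)$ is an integer, it is then at most $\lfloor700\omega/\varepsilon\rfloor$. The term of order $1/\theta$ from Lemma~\ref{lem:expensive} appears only when $U(T)\ge1$, and is then at most a constant multiple of $yU(T)$. This proves (a).

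For (b), take $a=a_0$ and assume $\theta\Delta_k\ge44\ln k$. In particular $1/\theta\le\Delta_k$. By \eqref{eq:UT}, \eqref{eq:decomp} and Lemma~\ref{lem:expensive},
\[
\E[\Phi\,\mathbf 1\{T\ge t\}]=O(\Delta_k+L_A^+\omega/\theta).
\]
It remains to treat the event $T<t$, which has probability at most $3/k^2$ by Lemma~\ref{lem:Tlow}.

An index $u$ with $\theta_u=\theta$ satisfies $u\ge\theta\Delta_k>2$. Lemma~\ref{lem:merge} and $L_u\le1+\ln k$ then give $\Delta_{k-2}\le\Delta_k+32L_u/\theta\le3\Delta_k$. Given a sequence of centers with $\Phi>x$, the mean of $T$ is at most $k/x$. Hence $\Pr[\Phi>x]\le2\Pr[T\le2k/x]$. For an optimal $(k-2)$-clustering, $T\le s$ implies $W(s)\ge2$. Optimizing $z$ in Lemma~\ref{lem:waste} bounds the probability of this by $(5e\Delta_{k-2}s/2)^2$. Together these give $\Pr[\Phi>x]\le(60k\Delta_k/x)^2$, and so
\[
\E[\Phi\,\mathbf 1\{T<t\}]\le\int_0^\infty\min\Bigl\{\frac3{k^2},\Bigl(\frac{60k\Delta_k}{x}\Bigr)^2\Bigr\}\,dx=120\sqrt3\,\Delta_k.\qedhere
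\]
\end{proof}

\subsection{The Lower Bounds}

Fix $\varepsilon\le1/8$. Let $a=a(\varepsilon)$, $t=a\theta$ and $A=864/(a\varepsilon)$. Choose $\Lambda\ge4$ such that $xe^{-ax/64}\le\varepsilon/4$ for all $x\ge\Lambda$. Let $u^-$ be the smallest $A$-critical index, and write $L=L_{u^-}=L_A^-$.

We always have $\Phi\ge\Delta_k\ge\omega/\theta$. So there is nothing to prove unless
\begin{equation}\label{eq:nontrivial}
L>\Lambda\qquad\text{and}\qquad\Delta_k<L\omega/\theta,
\end{equation}
which we now assume. Since $L_{u_1}<4$, we have $u^->u_1$. Thus $u^-\ge u_0$, and $u_1$ is not $A$-critical.

Use an optimal $k$-clustering, ordered as in Lemma~\ref{lem:rates}. Call $P_i$ \emph{heavy} if $\lceil i/2\rceil\ge u^-$, and \emph{light} otherwise. By \eqref{eq:rate}, heavy clusters have $r_i\ge L/(16\theta)$. Let $V(\tau)$ be the number of uncovered heavy clusters at time $\tau$, and put $M(\tau)=N(\tau)+V(\tau)$. Then
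\begin{equation}\label{eq:virtual}
\Phi\ge\frac{L}{16\theta}\,V(T)=\frac{L}{16\theta}\,\bigl(M(T)-k\bigr).
\end{equation}
We have $M(0)\le k$. The process $M$ increases by one when a center lands outside the uncovered heavy clusters, and is otherwise constant. Its rate $R(\tau)$ is thus the current cost of the points outside these clusters.

\begin{lemma}\label{lem:virtual}
There is an event $\mathcal E$ of probability at least $1-2\varepsilon$, determined by the process up to time $t/2$, on which:
\begin{enumerate}
\item $M(t/2)\ge k$;
\item $R(\tau)\ge\omega/(4\theta)$ at all times $\tau\ge t/2$ with $M(\tau)\le k+\omega/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I(\tau)$ be the sum of $\Delta_1(P_i)$ over the uncovered heavy clusters. It is nonincreasing. Adding the centroids of these clusters to $S(\tau)$ gives at most $M(\tau)$ centers, so
\begin{equation}\label{eq:R}
R(\tau)\ge\Delta_{M(\tau)}-I(\tau).
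\end{equation}
By \eqref{eq:survive} and \eqref{eq:nontrivial},
\[
\E[I(t/4)]\le\Delta_ke^{-aL/64}\le\frac\omega\theta\,Le^{-aL/64}\le\frac{\varepsilon\omega}{4\theta}.
\]
Hence the event $\mathcal E_0=\{I(t/4)\le\omega/(4\theta)\}$ has probability at least $1-\varepsilon$.

On $\mathcal E_0$, \eqref{eq:R} has two consequences after time $t/4$. If $M<k$, then $R\ge\Delta_{k-1}/2$, because $\omega/\theta\le\Delta_{k-1}$. If $k\le M\le k+\omega/2$, the definition of $\omega$ gives $\Delta_M\ge\omega/(2\theta)$, so $R\ge\omega/(4\theta)$.

It remains to show that $M$ reaches $k$ in time. Indices $u$ with $u_0\le u<u^-$ are not $A$-critical. By \eqref{eq:rate}, the corresponding light clusters have $r_it/4\ge aAL_u/64\ge2L_u$. By Lemma~\ref{lem:u0}, the expected number of uncovered light clusters at time $t/4$ is therefore at most
\[
3u_0\le108\,\Delta_{k-1}\theta_{u_1}\le108\,\Delta_{k-1}\theta/A .
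\]
By \eqref{eq:count}, their number bounds $k-M(t/4)$. So the further time that $M$ needs to reach $k$, multiplied by the indicator of $\mathcal E_0$, has mean at most $216\theta/A=\varepsilon t/4$. Markov's inequality shows that $\mathcal E=\mathcal E_0\cap\{M(t/2)\ge k\}$ has probability at least $1-2\varepsilon$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $\omega_0=32/(a\varepsilon)$, and suppose first that $\omega\ge\omega_0$. Given $\mathcal E$, the variable $M(t)-k$ stochastically dominates the minimum of $\omega/2$ and a Poisson variable of mean $a\omega/8$. By Chebyshev's inequality, it is at least $a\omega/16$ except with probability $\varepsilon$. Also $T\ge t$ except with probability $\varepsilon$. Since $M$ is nondecreasing, \eqref{eq:virtual} gives
\[
\Phi\ge\frac{aL\omega}{256\,\theta}\qquad\text{with probability at least }1-4\varepsilon .
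\]
This proves (a), because the floor there vanishes when $\omega<\omega_0\le C$. With $\varepsilon=1/8$, it also proves (b) for $\omega\ge\omega_0$.

Now let $\varepsilon=1/8$ and $\omega<\omega_0$. Put $\pi=\Pr[M(T)>k]$. The process $M$ jumps from $k$ to $k+1$ at most once, so
\[
\pi=\E\int_0^TR(\tau)\,\mathbf 1\{M(\tau)=k\}\,d\tau .
\]
The event $\mathcal E\cap\{T\ge t\}\cap\{M(T)=k\}$ has probability at least $5/8-\pi$. On it, the integrand is at least $\omega/(4\theta)$ throughout $[t/2,t]$. Hence $\pi\ge(a\omega/8)(5/8-\pi)$, and $\pi\ge\min\{1/4,a\omega/32\}$. Since $\omega<\omega_0$, this is at least an absolute constant times $\omega$. Taking expectations in \eqref{eq:virtual} completes the proof.
\end{proof}

\subsection{Optimality of the Interval}

We first show that, up to constant factors, the cost curves are exactly the convex sequences that decrease to zero.

\begin{lemma}\label{lem:star}
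\begin{enumerate}
\item For every $\X$ there is a finite sequence $\lambda_1\ge\lambda_2\ge\dots>0$ whose tails $D_j=\sum_{i\ge j}\lambda_i$ satisfy $\Delta_j/17\le D_j\le\Delta_j$ for all $j$.
\item For every finite sequence $\lambda_1\ge\lambda_2\ge\dots>0$, there is a dataset with $D_j/2\le\Delta_j\le D_j$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j<i<q\le n'$, the chord from $(j,\Delta_j)$ to $(q,\Delta_q)$ has height at least $\max\{\Delta_q,\frac{q-i}{q-j}\Delta_j\}$ at $i$. By Lemma~\ref{lem:merge}, this is at least $\Delta_i/17$. Let $D$ be the lower convex envelope of the curve on $\{1,\dots,n'\}$, and put $\lambda_i=D_i-D_{i+1}$.

For the second claim, take the points $\sqrt{\lambda_i}\,e_i$, with the $e_i$ orthonormal, and at least $D_1/\min_i\lambda_i$ copies of the origin. The origin and the first $j-1$ points give cost $D_j$. Any $j$ data points give at least this cost, whether or not they include the origin. By Lemma~\ref{lem:one}, restricting the centers to data points at most doubles the optimum.
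\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We enlarge the weights $\lambda_i$ except near the scale of $u$, so that only this scale stays critical. Let $C=C(\varepsilon)$ be as in Theorem~\ref{thm:main}(a). Choose $b\ge1$ so that $\ell=1+\ln(34b)$ satisfies $68\ell/b<1/(24AC\ell)$. Take $\lambda_i$ and $D_j$ from Lemma~\ref{lem:star}, and set
\[
w=\frac{2\Delta_{k-u}}{u},\qquad b_0=\min\Bigl\{b,\frac{\Delta_{k-u}}{\Delta_k}\Bigr\},\qquad
\lambda_i'=\begin{cases}\min\{b_0\lambda_i,w\}&\text{if }\lambda_i\le w,\\ b\lambda_i&\text{if }\lambda_i>w.\end{cases}
\]
Since $u$ is $A$-critical, $2L_u\le\theta w\le2AL_u$. The sequence $\lambda'$ is nonincreasing. Let $\X'$ be its dataset from Lemma~\ref{lem:star}, and let primes refer to $\X'$.

We have $\Delta_j/34\le\Delta_j'\le b\Delta_j$ for all $j$. So every $L_z'$ is within a factor $\ell$ of $L_z$, and $\theta',\omega'$ are within factors depending only on $b$ of $\theta,\omega$. For large $B$, the hypothesis $\omega\ge B$ gives $\omega'\ge C$. By Theorem~\ref{thm:main}(a), it is enough to show that every index $z$ that is $C$-critical for $\X'$ satisfies
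\begin{equation}\label{eq:goal}
\frac{L_u}{12AC\ell}\le L_z'\le136A\ell L_u .
\end{equation}

We use the fact that $(1+\ln\min\{z,x\})/x$ is nonincreasing in $x\ge1$. In particular, $\theta_z\le4\theta_{\lceil z/2\rceil}$ for every cost curve.

Let $v=\lceil u/2\rceil$. The weights $\lambda_{k-u},\dots,\lambda_{k-v}$ number at least $u/2$, so $\lambda_{k-v}\le w$. Therefore $\Delta'_{k-v}\le vw+b_0\Delta_k\le3\Delta_{k-u}$. By the monotonicity just noted,
\[
\theta'\ge\theta_v'\ge\frac{v\bigl(1+\ln\min\{v,3\Delta_{k-u}/\Delta_k'\}\bigr)}{3\Delta_{k-u}}\ge\frac{\theta_u}{6\ell}\ge\frac{\theta}{6A\ell}.
\]
Call an index $i$ \emph{boosted} if $D'_{k-i}\ge bD_{k-i}/2$. A boosted index has $\theta_i'\le68\ell\theta/b$. If $z$ is $C$-critical for $\X'$, then $\theta_z'\ge\theta/(6AC\ell)$ and $\theta'_{\lceil z/2\rceil}\ge\theta/(24AC\ell)$. By the choice of $b$, neither $z$ nor $\lceil z/2\rceil$ is boosted.

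Since $z$ is not boosted, weights above $w$ make up less than half of $D_{k-z}$. Hence $\Delta_{k-z}\le34(zw+\Delta_k)$. Either $\Delta_{k-z}\le68\Delta_k$, in which case $L_z<6$, or $\Delta_{k-z}\le68zw$, in which case $L_z\le68\theta w\le136AL_u$. This proves the right inequality in \eqref{eq:goal}.

If $b_0<b$, then $L_u\le\ell$ and the left inequality is immediate. Suppose $b_0=b$. Since $\lceil z/2\rceil$ is not boosted, $\lambda_{k-\lceil z/2\rceil}>w/b$. So at least $z/2$ terms of $D'_{k-z}$ are at least $w$, and $\Delta'_{k-z}\ge zw/4$. It follows that $L_z'\ge\theta_z'w/4\ge L_u/(12AC\ell)$.
\end{proof}

\begin{remark}
The interval can be wide. Let $k$ be a large square. In Lemma~\ref{lem:star}, take $k-\sqrt k-1$ weights equal to $(\ln k)/\sqrt k$, followed by $3k$ weights equal to $1/k$. Then $\Delta_k\asymp1$ and $\theta\asymp\omega\asymp\sqrt k$. Both $u=\sqrt k$ and $u=k-1$ are $O(1)$-critical, with $L_u\asymp1$ and $L_u\asymp\log k$ respectively. Theorem~\ref{thm:tight} gives two datasets whose curves agree up to a constant factor, and whose typical ratios are $\Theta(1)$ and $\Theta(\log k)$.
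\end{remark}

\section{Analysis of Truncated Rejection Sampling}\label{sec:trunc}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
Fix an optimal $k$-clustering. In this proof, a cluster counts as covered only if it contains $c_1$ or an accepted proposal. A step is wasted if it covers no new cluster. After $j$ centers, let $\Phi_j$ be the total cost, $H_j$ the cost of the covered clusters, and $W_j$ the number of wasted steps. There are $k-j+W_j$ uncovered clusters. Let $p_j$ be their average cost, or $0$ if there are none. Then
\[
\E[H_j]\le5\Delta_k,\qquad\Phi_j\ge(k-j)p_j,\qquad\Phi_k=H_k+W_kp_k .
\]

\textbf{Potential function.} A wasted step cannot increase $p_j$. Any other step covers a cluster chosen with probability proportional to its cost. By the Cauchy--Schwarz inequality, that cluster has expected cost at least $p_j$, so the conditional mean of $p_{j+1}$ is at most $p_j$. Thus $(p_j)$ is a supermartingale, and $\E[p_j]\le2\Delta_1/(k-1)$. The same two cases show that the expected increase of $W_jp_j$ is at most $p_j$ times the probability of a wasted step.

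With $Z=2\Delta(\X,c_1)$ as before, that probability is at most $H_j/\Phi_j+e^{-m\Phi_j/Z}$. Since $W_1=0$,
\begin{equation}\label{eq:pot}
\E[\Phi_k]\le5\Delta_k+\sum_{j=1}^{k-1}\E\Bigl[\frac{p_jH_j}{\Phi_j}\Bigr]+\sum_{j=1}^{k-1}\E\bigl[p_je^{-m\Phi_j/Z}\bigr].
\end{equation}

\textbf{Bounding the sums.} We have $p_jH_j/\Phi_j\le\min\{p_j,H_j/(k-j)\}$. So the first sum is at most
\[
\sum_{i=1}^{k-1}\min\Bigl\{\frac{2\Delta_1}{k-1},\frac{5\Delta_k}{i}\Bigr\}\le5\bigl(1+\ln\min\{k,\beta\}\bigr)\Delta_k ,
\]
by comparison with an integral.

The second sum vanishes for $m=\infty$. For finite $m$, condition on $c_1$ and put $x_j=m(k-j)p_j/Z\le m\Phi_j/Z$. For an integer $l\ge0$, let $J$ be the first index $j<k$ with $x_j<l+1$, if there is one. By the supermartingale property, the conditional mean of $\sum_{j=J}^{k-1}p_j$ is at most $(k-J)p_J<(l+1)Z/m$. So the terms with $l\le x_j<l+1$ contribute at most $(l+1)e^{-l}Z/m$. Summing over $l$ and using $\E[Z]=4\Delta_1$ bounds the second sum in \eqref{eq:pot} by
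\[
\frac{4\Delta_1}{m(1-1/e)^2}\le\frac{11\Delta_1}{m}.\qedhere
\]
\end{proof}

\begin{remark}
Both terms have the right order. For the first, apply Theorem~\ref{thm:main}(b) to the third row of Table~\ref{tab:curves}, which is realized by Lemma~\ref{lem:star}. For the second, let $k\ge3$. Take $3k(m+1)$ copies of each of $e_0$ and $-e_0$, together with single points $e_1,\dots,e_{k-2}$. Then $\Delta_k=0$ and $\Delta_1\le|\X|=O(km)$. Every proposal probability is at most $3/|\X|$, and the algorithm draws at most $k(m+1)$ points. Each single point is therefore missed with probability at least $1/2$, at cost $2$. The expected cost is at least $k-2=\Omega(\Delta_1/m)$.
\end{remark}

\section{Conclusion}

The cost curve of a dataset determines the expected number of rounds of \rskpp{} up to a constant factor. It also confines the typical cost of \kpp{} to an interval that is optimal among bounds insensitive to constant-factor changes of the curve. We have not tried to optimize the constants, and they are large.

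One case remains open. When $\theta\Delta_k<44\ln k$, we have both bounds in probability and the lower bound in expectation. Our only upper bound on the expectation there is Theorem~\ref{thm:trunc}, because we do not control the contribution of rare runs that finish very early. It would also be interesting to know whether the curve constrains the cost after Lloyd's iterations in a similar way.

\end{document}
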